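# The Exact Minimax Risk of Average Treatment Effect Estimation with a Weak Continuous Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

The semiparametric efficiency bound for the average treatment effect with a continuous instrument charges nothing for learning how treatment depends on the instrument. We determine this cost when the instrument is weak. We work in the homogeneity model of Dong et al. (2025), with a bounded outcome, $d$ continuous covariates (or finitely many strata, $d=0$), and a known law of the instrument and covariates. The first stage and the conditional effect have $s>d$ derivatives, and the first stage has conditional standard deviation of order $\rho\to0$. Near any smooth, nondegenerate law under which the instrument has no effect, we find the asymptotic minimax mean squared error, including its constant, whenever it tends to zero. The efficiency bound is uniformly attainable if and only if $\rho\gg n^{-s/(2s+d+1)}$. Uniformly consistent estimation is possible if and only if $\rho\gg n^{-2s/(4s+d+1)}$. The optimal instrument weights use the outcome as well as the treatment. For discrete covariates, a rank-based estimator attains the minimax risk without knowing the smoothness, the strength or the instrument's law, provided that risk is $o(\log^{-3}n)$.

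## 1 Introduction

Polygenic scores are continuous instruments, and they usually move the exposure only slightly. In the lung cancer study of Dong et al. (2025), the score for body mass index has an F-statistic of about 30 among 1282 patients, which corresponds to an $R^2$ of roughly 2%. Dong et al. extend the homogeneity approach of Wang and Tchetgen Tchetgen (2018) to such instruments. They derive the efficiency bound for the average treatment effect and learn the instrument weights by machine learning; see also Chen et al. (2025). This theory holds the law of the data fixed, so the first stage is eventually known. It leaves open how much of a weak instrument's variation can be used when the shape of the first stage must be learned from the same data.

The closest results concern linear models with many instruments. Bekker (1994) showed that first-stage noise then inflates the asymptotic variance. Under Gaussian errors, Hahn (2002), Chamberlain and Imbens (2004), Chamberlain (2007) and Chioda and Jansson (2009) study optimal inference on a constant effect with a given list of instruments. Kolesár (2018) treats non-Gaussian errors within a class of minimum distance estimators. Chao and Swanson (2005) and Mikusheva and Sun (2022) identify the strength needed for consistency with a given number of instruments. Van der Laan et al. (2025) develop efficiency theory for regular estimators with a many-level discrete instrument.

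A second literature selects or regularizes the first stage within particular families of estimators (Donald and Newey, 2001; Carrasco, 2012; Hansen and Kozbur, 2014; Antoine and Lavergne, 2014). We know of no result that gives the exact minimax risk over all estimators when the first stage is a weak, unknown smooth function, even for a constant effect without covariates.

We obtain this risk for the average treatment effect, allowing a nonparametric conditional effect. Theorem 1 is a local result for a bounded outcome, a known law of the instrument and covariates, and smoothness greater than the covariate dimension. The risk has the form of the efficiency bound, with the strength of the instrument multiplied by an explicit factor between zero and one. The optimal filter for the first stage belongs to a one-parameter family. One end of this family is the estimation filter of Pinsker (1980), and the other is the detection filter of Ermakov (1990).

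The main difficulty is the lower bound. No parametric submodel of fixed dimension shows the cost of learning, and a mixture over first stages has no tractable likelihood when the treatment is binary. We apply Stein's identity to the mixing distribution. This writes the score of the mixture exactly as the conditional mean of a second-order score, of the kind used by Robins et al. (2008), whose variance can be computed. No Gaussian approximation of the experiment is needed.

Two further results concern estimation. Theorem 2, stated without covariates, shows that estimating equations whose weights ignore the outcome can be suboptimal whatever learner is used. Theorem 3 gives an adaptive estimator and confidence intervals for discrete covariates. Our estimators draw on three existing ideas: leave-one-out weights (Angrist et al., 1999), removing the residual from the treatment before fitting the first stage (Kleibergen, 2002; Hausman et al., 2012), and blockwise shrinkage (Efromovich and Pinsker, 1984).

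## 2 Preliminaries

### 2.1 Framework and Notation

We observe $n$ independent copies of $(Y,D,Z,X)$, with outcome $Y\in[0,1]$, treatment $D\in\{0,1\}$ and a scalar instrument $Z$. The covariate space $\mathcal X$ is either $[0,1]^d$ or a finite set. We call the second case $d=0$. There $dx$ is counting measure, and conditions on derivatives in $x$ are void.

The conditional distribution function $F(z\mid x)$ is continuous in $z$, so $V=F(Z\mid X)$ is uniform on $[0,1]$ and independent of $X$. Except in Section 4.3, the law of $(Z,X)$ is known, so $V$ is observed. Write $\mu^Y(\cdot)$ and $\mu^D(\cdot)$ for conditional means of $Y$ and $D$. The *first stage* is
$$\xi(V,X)=\mu^D(Z,X)-\mu^D(X).$$

The model $\mathcal M_{\rm sp}$ consists of the laws for which some function $\delta$ satisfies
$$\mathbb E[\mathcal E\mid Z,X]=0,\qquad \mathcal E=Y-\mu^Y(X)-\delta(X)\{D-\mu^D(X)\}.\tag{1}$$
Dong et al. (2025, Theorems 1 and 2) show that (1) holds when the instrument is valid and no unmeasured variable modifies both its effect on treatment and the treatment effect. In that case $\Delta=\mathbb E[\delta(X)]$ is the average treatment effect. Their efficiency bound can be written
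$$\operatorname{Var}\{\delta(X)\}+\mathbb E\left[\left\{\min_{a\in\mathbb R}\mathbb E\left[\frac{\{\xi(V,X)-a\}^2}{\operatorname{Var}(\mathcal E\mid Z,X)}\,\middle|\,X\right]\right\}^{-1}\right].\tag{2}$$

### 2.2 Weak Continuous Instruments

Fix an integer $s>d$ and put $\beta=s/(d+1)\ge1$. Fix a reference law $P_0$ of $(Y,D,X)$ and a function $\delta_0:\mathcal X\to(-1,1)$. Under $P_0$, the covariate density $p$ is continuous and positive, and the covariance matrix $\Omega(x)$ of $(Y,D)$ given $X=x$ is positive definite. Both $\Omega$ and $\delta_0$ are of class $C^s$.

Let $Y^\circ=Y-\mathbb E_0[Y\mid X]$, $D^\circ=D-\mathbb E_0[D\mid X]$ and $\mathcal E^\circ=Y^\circ-\delta_0(X)D^\circ$. Define
$$\sigma^2(X)=\mathbb E_0[(\mathcal E^\circ)^2\mid X],\qquad c(X)=\frac{\mathbb E_0[\mathcal E^\circ D^\circ\mid X]}{\sigma^2(X)},$$
$$T=D^\circ-c(X)\mathcal E^\circ,\qquad \tau^2(X)=\mathbb E_0[T^2\mid X].$$
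Thus $T$ is the part of the treatment that is uncorrelated with the residual, and $\sigma^2\tau^2=\det\Omega$.

Fix $L>0$, $\bar c>1$ and a positive sequence $\rho=\rho_n\to0$. For $\eta>0$, let $\mathcal P_n(\eta)$ contain the laws in $\mathcal M_{\rm sp}$ with covariate density $p$ that satisfy the following assumptions.

**Assumption 1 (Strength).** For every $x$, $\rho^2\le\int_0^1\xi(v,x)^2dv\le\bar c\rho^2$.

**Assumption 2 (Smoothness).** The extension of $\xi$ that is even and 2-periodic in $v$ is of class $C^s$, and $\int_0^1|\nabla^s\xi(v,x)|^2dv\le L^2$ for every $x$. Here $|\nabla^s\xi|$ is the Euclidean norm of the tensor of $s$th derivatives in $(v,x)$.

**Assumption 3 (Locality).** $\|\delta-\delta_0\|_{C^s}\le\eta$, and the law of $(Y,D)$ given $(Z,X)$ is almost surely within total variation distance $\eta$ of $P_0(\cdot\mid X)$.

Assumption 3 describes an instrument that changes the treatment of few units. It makes the errors nearly homoskedastic in $Z$. As $n\to\infty$ and then $\eta\to0$, the largest value of (2) over the class, divided by $n$, is equivalent to
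$$R_n^{\rm eff}=\frac{\mathbb E[\sigma^2(X)]}{n\rho^2}.$$

### 2.3 Frequency Representation

Let $(\phi_k)$ enumerate the orthonormal functions
$$\sqrt2\cos(\pi iv)\{\cos(2\pi j^\top x)+\sin(2\pi j^\top x)\},\qquad i\ge1,\ j\in\mathbb Z^d,$$
with frequencies $\omega_k=\pi(i^2+4|j|^2)^{1/2}$. When $d=0$, we use $\phi_k(v)=\sqrt2\cos(\pi kv)$ within each stratum. With $\mathrm{vol}_{d+1}$ the volume of the unit ball in $\mathbb R^{d+1}$, put
$$\Lambda=(L/\rho)^{1/s},\qquad K=\mathrm{vol}_{d+1}\,(\Lambda/2\pi)^{d+1},\qquad u_k=(\omega_k/\Lambda)^{d+1}.$$
A first stage in the class can oscillate at frequency $\Lambda$, and about $K$ basis functions have frequency at most $\Lambda$.

## 3 Minimax Risk of the Average Treatment Effect

For $\kappa>0$ and $f:[0,\infty)\to[0,\infty)$, define
$$J_\kappa(f)=\int_0^\infty\frac{f^2}{f+\kappa}\,du,\qquad e(\kappa)=\inf\left\{J_\kappa(f):\int f\ge1,\ \int u^{2\beta}f\le1\right\}.\tag{3}$$
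This variational problem has an explicit solution.

**Lemma 1.** *For $\lambda\in(0,1)$, let $g(t)=[\{\lambda+(1-\lambda)t^{2\beta}\}^{-1/2}-1]_+$ and*
$$m_0=\int_0^1g,\qquad m_1=\int_0^1t^{2\beta}g,\qquad m_2=\int_0^1\frac{g^2}{1+g}.$$
*For each $\kappa>0$, exactly one $\lambda$ satisfies $\kappa=m_0^{-1}(m_1/m_0)^{1/(2\beta)}$. For this $\lambda$, $e(\kappa)=m_2/m_0<1$, and the infimum is attained at $f_\kappa(u)=\kappa g(\kappa m_0u)$. Moreover, $e(\kappa)\to1$ as $\kappa\to0$, and*
$$\kappa e(\kappa)\to\frac{2(2\beta+1)}{(4\beta+1)^{1+1/(2\beta)}}\qquad\text{as }\kappa\to\infty.$$

The noise-to-signal ratio per basis function at $x$, and the resulting risk, are
$$\kappa(x)=\frac{K\tau^2(x)}{np(x)\rho^2},\qquad R_n=\frac1{n\rho^2}\,\mathbb E\left[\frac{\sigma^2(X)}{e\{\kappa(X)\}}\right].\tag{4}$$
Let $\mathfrak R_n(\eta)=\inf_{\widehat\Delta}\sup_{P\in\mathcal P_n(\eta)}\mathbb E_P(\widehat\Delta-\Delta)^2$, where the infimum is over all estimators.

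**Theorem 1.** *In the setting of Section 2, the following hold.*

1. *For all $\varepsilon,\eta>0$ there is a constant $C$ such that $\mathfrak R_n(\eta)\ge(1-\varepsilon)/(R_n^{-1}+C)$ for all large $n$.*
2. *If $R_n\to0$, then*
$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}\frac{\mathfrak R_n(\eta)}{R_n}=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac{\mathfrak R_n(\eta)}{R_n}=1.$$

Thus $e(\kappa)$ is the fraction of the instrument's strength that can be used in the worst case. Since $\kappa(x)\asymp n^{-1}\rho^{-(2s+d+1)/s}$, Lemma 1 gives the following regimes.

**Corollary 1.** *In the same setting:*

1. *$R_n/R_n^{\rm eff}\to1$ if and only if $\rho\gg n^{-s/(2s+d+1)}$.*
2. *For small $\eta$, an estimator that is uniformly consistent over $\mathcal P_n(\eta)$ exists if and only if $\rho\gg n^{-2s/(4s+d+1)}$.*
3. *If $n^{-2s/(4s+d+1)}\ll\rho\ll n^{-s/(2s+d+1)}$, then*
$$R_n\sim\frac{(4\beta+1)^{1+1/(2\beta)}}{2(2\beta+1)}\cdot\frac{\mathrm{vol}_{d+1}\,L^{1/\beta}}{(2\pi)^{d+1}}\cdot\frac{\int_{\mathcal X}\det\Omega(x)\,dx}{n^2\rho^{4+1/\beta}}.$$

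In the third regime, the efficiency bound understates the risk by a diverging factor. The risk no longer depends on the treatment effect or the covariate density. With discrete covariates, every stratum adds its own term, however rare it is.

We next explain where (3) comes from. Suppose that the $k$th coefficient of $\xi$ is drawn from $N(0,\alpha_k)$. Regressing $T$ on $\phi_k$ measures it with noise variance $\nu=\tau^2/(np)$, and this noise is uncorrelated with the residual. The best prediction of the coefficient has variance $\alpha_k^2/(\alpha_k+\nu)$, and only this part serves as an instrument. Minimizing the total under Assumptions 1 and 2, with $\alpha_k=\rho^2f(u_k)/K$, gives (3).

**Remark 1.** The laws used in the lower bound have the same support as $P_0$, so Theorem 1 also holds when $Y$ is known to be binary. Each of them arises from a causal model that satisfies the assumptions of Dong et al., with real-valued potential outcomes; see Supplementary Material S.2.

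**Remark 2.** Dichotomizing can lose more than a constant factor. Take $d=0$ and $\xi=\rho\phi_k$ with $k=\lfloor K\rfloor$. Cutting at percentile $v$ leaves strength $(\int_0^v\xi)^2/\{v(1-v)\}\le4\rho^2/(\pi k)$. In the third regime, the concentration parameter of every such binary instrument tends to zero, although the full instrument permits consistent estimation.

## 4 Estimation

### 4.1 A Minimax Estimator

The filter associated with $f_\kappa$ is
$$w_\kappa(u)=\frac{f_\kappa(u)}{f_\kappa(u)+\kappa}=\Big[1-\sqrt{\lambda+(1-\lambda)t^{2\beta}}\Big]_+,\qquad t=\kappa m_0u.$$
As $\lambda\to0$ it becomes Pinsker's filter $(1-t^\beta)_+$. As $\lambda\to1$ it becomes proportional to Ermakov's filter $(1-t^{2\beta})_+$.

Partition $[0,1]^d$ into cubes $Q$ of side $1/M$, where $M=\lceil R_n^{-1/(2d+1)}\rceil$. If $d\ge1$ and $\Lambda<M\log M$, first increase $L$ until $\Lambda=M\log M$.

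Consider a cube $Q$ with centre $x_Q$. Let $b(x)$ be a basis of the polynomials of degree less than $s$, orthonormal under the uniform distribution on $Q$. Let $\psi$ be a fixed smooth taper with values in $[0,1]$, rescaled to have support inside $Q$. When $d=0$, the cells $Q$ are the strata, $|Q|=1$, $b=1$ and $\psi=1_Q$.

For a small constant $\kappa_0>0$, let $w$ be the filter for $\max\{\kappa(x_Q),\kappa_0\}$. Put
$$W_{ij}=\sum_kw(u_k)\phi_k(V_i,X_i)\phi_k(V_j,X_j),\qquad \widehat\gamma_i=\frac{\psi(X_i)}{p(X_i)}\sum_{j\ne i}W_{ij}\frac{\psi(X_j)b(X_j)}{p(X_j)}T_j,$$
and solve the generalized Wald equation
$$\sum_i\widehat\gamma_i\{Y_i^\circ-b(X_i)^\top\widehat\vartheta\,D_i^\circ\}=0.\tag{5}$$
On $Q$, let $\widehat\delta=b^\top\widehat\vartheta$ truncated to $[-1,1]$, with $\widehat\delta=0$ if (5) is singular. The estimator is $\widehat\Delta=\int\widehat\delta p$. Supplementary Material S.3 shows that, for suitable $\kappa_0$ and $\psi$, it attains the bound in Theorem 1(2) to within any prescribed factor.

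### 4.2 Weights Learned from the Treatment Alone

The weights in (5) smooth $T$, which involves the outcome. The cross-fitted weights of Dong et al. use only instruments, treatments and covariates. Even when the true $\delta$, $\mu^Y$ and $\mu^D$ are supplied, a one-step estimator with weights $\gamma_i$ has error $\sum_i\gamma_i\mathcal E_i$. The next theorem bounds this error from below for every learner.

**Theorem 2.** *Suppose that there are no covariates and that $R_n\to0$. Fix $\eta>0$, and let $r$ be the correlation of $\mathcal E^\circ$ and $D$ under $P_0$. Let each $\gamma_i$ be a square-integrable function of $Z_1,\dots,Z_n$, $(D_j)_{j\ne i}$ and an independent randomization. Suppose the weights are normalized so that*
$$\inf_{P\in\mathcal P_n(\eta)}\mathbb E_P\sum_i\gamma_i(D_i-\mu^D)\ge1-o(1).$$
*Then*
$$\sup_{P\in\mathcal P_n(\eta)}\mathbb E_P\Big(\sum_i\gamma_i\mathcal E_i\Big)^2\ge\frac{\{1-o(1)\}\,\sigma^2}{n\rho^2\,e\{\kappa(1+r^2)/(1-r^2)\}}.$$

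In the third regime of Corollary 1, this exceeds $R_n$ by the factor $(1+r^2)/(1-r^2)$. The same factor separates the linear jackknife estimator from limited information maximum likelihood under many weak instruments (see Hausman et al., 2012). Theorem 2 shows that no nonlinear first-stage learner removes it.

### 4.3 An Adaptive Estimator for Discrete Covariates

The estimator of Section 4.1 uses $(s,L,\rho)$, the reference quantities and the law of $(Z,X)$. When $d=0$, none of these is needed. Let $j_0=0$ and
$$j_b=\min\big\{\lfloor(1+\log^{-1/2}n)(j_{b-1}+1)\rfloor,\ \lfloor\sqrt n\rfloor\big\},$$
stopping at $j_B=\lfloor\sqrt n\rfloor$. Block $b$ consists of the $k_b=j_b-j_{b-1}$ integers in $(j_{b-1},j_b]$, and $B=O(\log^{3/2}n)$.

**Algorithm 1.** Carry out steps 1–4 in each stratum $x$, of size $n_x$. Set undefined ratios to zero.

1. Sort the units by $Z$. Let $\mathbf Y$ and $\mathbf D$ be the outcome and treatment vectors, centred at their sample means. Let $\Pi_b$ have zero diagonal and off-diagonal entries $n_x^{-1}\sum_{k\in b}\phi_k\big(\frac{i-1/2}{n_x}\big)\phi_k\big(\frac{j-1/2}{n_x}\big)$.
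2. Put $\widehat N_b=\max(\mathbf D^\top\Pi_b\mathbf D,0)$ and $\widehat W(t)=\sum_b\widehat N_b(\widehat N_b+k_bt)^{-1}\Pi_b$. Compute the pilot $\widetilde\delta=\mathbf Y^\top\widehat W(1)\mathbf D/\mathbf D^\top\widehat W(1)\mathbf D$.
3. Let $\widehat{\mathbf T}$ be the residual from regressing $\mathbf D$ on $\mathbf Y-\widetilde\delta\mathbf D$. Let $\widehat\tau^2$ and $\widehat\sigma_x^2$ be the mean squares of $\widehat{\mathbf T}$ and $\mathbf Y-\widetilde\delta\mathbf D$.
4. Put $\widehat I_x=\mathbf D^\top\widehat W(\widehat\tau^2)\widehat{\mathbf T}$. Let $\widehat\delta_x$ be $\mathbf Y^\top\widehat W(\widehat\tau^2)\widehat{\mathbf T}/\widehat I_x$ truncated to $[-1,1]$.

Return $\widehat\Delta_{\rm A}=\sum_x(n_x/n)\widehat\delta_x$ and $\widehat{\mathcal V}=\sum_x(n_x/n)^2\widehat\sigma_x^2/\widehat I_x$.

Let $\xi_{xk}$ be the coefficients of $\xi(\cdot,x)$, and define
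$$N_{xb}=np(x)\sum_{k\in b}\xi_{xk}^2,\qquad I_x=\sum_b\frac{N_{xb}^2}{N_{xb}+k_b\tau^2(x)},\qquad \mathcal V_n=\sum_x\frac{p(x)^2\sigma^2(x)}{I_x}.$$

**Theorem 3.** *Let $d=0$, $R_n\log^3n\to0$ and $\eta_n\to0$. Along any sequence $P_n\in\mathcal P_n(\eta_n)$, with arbitrary continuous instrument distributions,*
$$\mathbb E(\widehat\Delta_{\rm A}-\Delta)^2\sim\mathcal V_n\le\{1+o(1)\}R_n,\qquad \widehat{\mathcal V}^{-1/2}(\widehat\Delta_{\rm A}-\Delta)\to_dN(0,1).$$

One estimator is therefore minimax, with the exact constant, for all $(s,L,\rho)$ that satisfy this condition. Its variance is determined by the true first stage and can be much smaller than the worst case.

## 5 Discussion

When a continuous instrument is weak, the difficulty of estimating the average treatment effect depends on both the strength and the complexity of the first stage. Formula (4) gives the exact trade-off in the local model of Section 2. The least favourable first stages oscillate, so the result measures the cost of leaving their shape unrestricted.

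Several questions remain open. With continuous covariates, our upper bound needs $s>d$, a known law of $(Z,X)$ and knowledge of the class. Theorem 3 excludes a logarithmic window next to the consistency threshold. We have not treated heteroskedasticity in $Z$ that persists as the instrument weakens. All results are asymptotic, and we report no simulations or data analysis.

# Supplementary Material

## S.1 Proof of Lemma 1 and Auxiliary Facts

Given $\lambda$, define $\kappa$ as in the lemma and put $\bar u=1/(\kappa m_0)=(m_0/m_1)^{1/(2\beta)}$. A change of variables gives $\int f_\kappa=\int u^{2\beta}f_\kappa=1$ and $J_\kappa(f_\kappa)=m_2/m_0$.

The derivative of $y\mapsto y^2/(y+\kappa)$ at $f_\kappa(u)$ is $(1-\lambda)\{1-(u/\bar u)^{2\beta}\}_+$, and $f_\kappa$ vanishes beyond $\bar u$. For feasible $f$, convexity therefore gives
$$J_\kappa(f)-J_\kappa(f_\kappa)\ge(1-\lambda)\int\{1-(u/\bar u)^{2\beta}\}(f-f_\kappa)\,du\ge0.$$
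The minimizer is unique by strict convexity. Since $f_\kappa(0)=\kappa(\lambda^{-1/2}-1)$, the continuous map $\lambda\mapsto\kappa$ is injective.

As $\lambda\to0$, we have $m_0\to\infty$ because $\beta\ge1$. Also $m_1\le m_0$ and $0<m_0-m_2\le1$. Hence $\kappa\to0$ and $e\to1$.

As $\lambda\to1$, we have $g(t)\sim y(1-t^{2\beta})$ with $y=(1-\lambda)/2$. Thus
$$m_0\sim\frac{2\beta y}{2\beta+1},\qquad \frac{m_1}{m_0}\to\frac1{4\beta+1},\qquad m_2\sim\frac{8\beta^2y^2}{(2\beta+1)(4\beta+1)}.$$
So $\kappa\to\infty$ and $\kappa e(\kappa)$ has the stated limit. By continuity, every $\kappa>0$ occurs. ∎

We use the following facts throughout.

**(F1)** The function $e$ is nonincreasing, $e(\kappa)\asymp1/(1+\kappa)$, and $e(a\kappa)\ge e(\kappa)/a$ for $a\ge1$. Put $S(x)=\rho^2e\{\kappa(x)\}$. Then $nS(x)\asymp R_n^{-1}$ uniformly in $x$. If $R_n\to0$, then $n^2\rho^4/K\to\infty$. Since $\rho\asymp K^{-\beta}$, this gives $K=o(n^{2/5})$.

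**(F2)** For $a,a'\ge1$, replacing $f(u)$ by $aa'f(a'u)$ multiplies $\int f$ by $a$ and $\int u^{2\beta}f$ by $a(a')^{-2\beta}$. It multiplies $J_\kappa(f)$ by at most $a^2a'$.

**(F3)** Given $\varepsilon>0$, choose $\kappa_0$ with $e(\kappa_0)\ge1/(1+\varepsilon)$. For any $\kappa>0$, let $f$ and $w$ be the minimizer and filter for $\max(\kappa,\kappa_0)$. Put $a_0=1-\lambda$ and $a_1=a_0\bar u^{-2\beta}$. Then
$$J_\kappa(f)\le(1+\varepsilon)e(\kappa),\qquad 2w-w^2\ge a_0-a_1u^{2\beta},\qquad a_0-a_1-\kappa\int w^2\ge(1-\varepsilon)e(\kappa).$$
For the last inequality, integrate $(2w-w^2)f-\kappa w^2=f^2/(f+\kappa)$ when $\kappa\ge\kappa_0$, and use monotonicity in $\kappa$ otherwise.

Both $f$ and $w$ are nonincreasing and vanish beyond a constant $C_\varepsilon$. Moreover, $f\le C_\varepsilon$ and $w,a_0,a_1\le C_\varepsilon e(\kappa)$. These bounds hold because $\lambda$ is bounded away from zero, so that $g(t)\asymp(1-\lambda)(1-t^{2\beta})$ on $[0,1]$.

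**(F4)** Counting lattice points gives $K^{-1}\#\{k:u_k\le u\}\to u$ locally uniformly. Hence, for functions $G$ that vanish beyond a fixed point, $K^{-1}\sum_kG(u_k)-\int G$ is $o(1)$ times the total variation of $G$. Pairing opposite covariate frequencies also gives, for every $x$ and $m\ge0$,
$$\sum_kG(u_k)\int_0^1|\nabla^m\phi_k(v,x)|^2dv=\sum_kG(u_k)\omega_k^{2m}.$$

## S.2 Proof of the Lower Bound in Theorem 1

Fix a small $\varepsilon>0$ with $1+\varepsilon<\bar c$. Constants in $O(\varepsilon)$ terms do not depend on $\varepsilon$; other constants may.

**Step 1: a prior on the first stage.** Choose finitely many smooth $\psi_l\ge0$ with $\sum_l\psi_l^2=1$, such that $p$, $\sigma^2$ and $\tau^2$ vary by a factor of at most $1+\varepsilon$ on each support. Take the overlaps thin. Then there are smooth $b_l:\mathcal X\to[0,1]$, supported in $\{\psi_l=1\}$, with $\sum_lb_l=1$ outside a set of volume $\varepsilon$. When $d=0$, both families are the stratum indicators.

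Pick $x_l$ in the support of $\psi_l$. Take $f$ from (F3) for $\kappa(x_l)$, and rescale it by (F2) with $a=a'=1+\varepsilon$. The result $f_l$ satisfies
$$\int f_l=1+\varepsilon,\qquad\int u^{2\beta}f_l\le(1+\varepsilon)^{-1}.$$
Put
$$\alpha_{lk}=\frac{\rho^2f_l(u_k)}K,\qquad \nu_l=\frac{\tau^2(x_l)}{np(x_l)},\qquad w_{lk}=\frac{\alpha_{lk}}{\alpha_{lk}+\nu_l}.$$
By (F2)–(F4), for large $n$,
$$\sum_kw_{lk}^2(\alpha_{lk}+\nu_l)\le\{1+O(\varepsilon)\}S(x_l).\tag{S.1}$$

Let $\xi_\theta=\sum_{l,k}\sqrt{\alpha_{lk}}\,\theta_{lk}\psi_l\phi_k$, where $\theta$ is a standard normal vector of dimension $O(K)$. For $0\le m\le s$, consider the seminorm
$$\mathcal N_{m,x}(\theta)=\rho^{-1}\Lambda^{-m}\Big\{\int_0^1|\nabla^m\xi_\theta(v,x)|^2dv\Big\}^{1/2}.$$
Each frequency in $v$ is shared by $O(\Lambda^d)$ terms, with coefficients of size $O(K^{-1/2})$. By the Cauchy–Schwarz inequality, $\mathcal N_{m,x}$ has Lipschitz constant $O(\Lambda^{-1/2})$ in $\theta$.

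A derivative that falls on $\psi_l$ loses a factor $\Lambda$. So (F4) shows, uniformly in $x$, that $\mathbb E\mathcal N_{m,x}^2=O(1)$, that $\mathbb E\mathcal N_{0,x}^2\to1+\varepsilon$, and that $\mathbb E\mathcal N_{s,x}^2\le(1+\varepsilon)^{-1}+o(1)$.

By Gaussian concentration, $\mathcal N_{m,x}$ differs from its root mean square by more than $\Lambda^{-1/4}$ with probability at most $2\exp(-\Lambda^{1/2}/C)$. On $\{|\theta|^2\le CK\}$, it is Lipschitz in $x$ with a constant polynomial in $\Lambda$. A union bound over a grid therefore gives a set $\Theta$, of probability tending to one, on which $|\theta|^2\le CK$ and, uniformly in $x$,
$$\mathcal N_{0,x}^2=1+\varepsilon+o(1),\qquad \mathcal N_{s,x}^2\le(1+\varepsilon)^{-1}+o(1),\qquad \mathcal N_{m,x}=O(1).\tag{S.2}$$

Let $\chi(\theta)=\{1-\operatorname{dist}(\theta,\Theta)\}_+$. The prior $\Pi$ has density $\chi^2/\mathbb E\chi^2$ with respect to the standard normal law, and $\mathbb E\chi^2\to1$. By the Lipschitz bound, (S.2) holds on its support. There we also have $\|\xi_\theta\|_\infty\le C\rho\sqrt K=o(1)$.

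**Step 2: a path in the treatment effect.** Let
$$b=\sum_l\frac{\sigma^2(x_l)}{nS(x_l)R_n}\,b_l.$$
By (F1) and (4), the coefficients are bounded and $\int bp=1+O(\varepsilon)$. Put $a=b\mathcal E^\circ/\sigma^2$ and $h=T/\tau^2+ta$. Let $P_{\theta,t}$ have density
$$q=1+\xi_\theta(V,X)\,h$$
with respect to the product of $P_0$ and the uniform law of $V$. Then $q=1+o(1)$ uniformly, and the law of $(V,X)$ is unchanged. Moreover,
$$\mathbb E[D^\circ\mid V,X]=(1+tbc)\xi_\theta,\qquad\mathbb E[\mathcal E^\circ\mid V,X]=tb\,\xi_\theta.$$
So (1) holds with first stage $(1+tbc)\xi_\theta$ and effect $\delta_t=\delta_0+tb/(1+tbc)$.

By (S.2), there is $t_0\in(0,\varepsilon)$, independent of $n$, such that $P_{\theta,t}\in\mathcal P_n(\eta)$ for $|t|\le t_0$, all $\theta$ in the support of $\Pi$ and all large $n$. The target $\Delta_t=\int\delta_tp$ does not depend on $\theta$, and its derivative is $1+O(\varepsilon)$.

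**Step 3: the score of the mixture.** Let $m_t=\int\prod_iq_i\,d\Pi$, and write $(i)$ for evaluation at $(V_i,X_i)$. Then
$$\partial_tm_t=\sum_{l,k}\sqrt{\alpha_{lk}}\int\theta_{lk}G_{lk}\,d\Pi,\qquad G_{lk}=\sum_i\psi_l(i)\phi_k(i)a_i\prod_{j\ne i}q_j.$$
Gaussian integration by parts gives
$$\int\theta_{lk}G_{lk}\,d\Pi=\int\Big(\partial_{lk}G_{lk}+2G_{lk}\frac{\partial_{lk}\chi}\chi\Big)d\Pi.$$
Apply this to the fraction $1-w_{lk}$ of each term, and use $(1-w_{lk})\alpha_{lk}=\nu_lw_{lk}$. We obtain the exact identity
$$\frac{\partial_tm_t}{m_t}=\mathbb E[\mathcal S\mid\text{data}],\qquad \mathcal S=\sum_i\zeta(i)\frac{a_i}{q_i}+\sum_{i\ne j}H_{ij}\frac{a_ih_j}{q_iq_j},\tag{S.3}$$
where
$$\zeta=\sum_{l,k}\sqrt{\alpha_{lk}}\Big\{w_{lk}\theta_{lk}+2(1-w_{lk})\frac{\partial_{lk}\chi}\chi\Big\}\psi_l\phi_k,$$
$$H_{ij}=\sum_{l,k}\nu_lw_{lk}\,\psi_l(i)\phi_k(i)\,\psi_l(j)\phi_k(j).$$

Under $P_{\theta,t}$, both $a/q$ and $h/q$ have mean zero given $(V,X)$. So the terms of $\mathcal S$ belonging to different units or different unordered pairs are orthogonal. We bound their second moments using (F4), noting that only one $\psi_l$ is nonzero where $b\ne0$. Write $\mathcal A_l=\int b^2\psi_l^2p/\sigma^2$.

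- The part of $\zeta$ that is linear in $\theta$ contributes at most $\{1+o(1)\}\,n\sum_l\mathcal A_l\sum_kw_{lk}^2\alpha_{lk}$.
- The part that involves $\chi$ contributes $O(n\max_l\nu_l)=O(1)$, because $4(1-w_{lk})^2\alpha_{lk}\le\nu_l$ and $|\nabla\chi|\le1$.
- We have $\mathbb E_0[h^2\mid X]=\tau^{-2}+O(t^2)$ and $\mathbb E_0[ah\mid X]=tb^2/\sigma^2$. Also $n\nu_lp/\tau^2=1+O(\varepsilon)$ on the support of $\psi_l$. By orthonormality, the pairs contribute at most $\{1+O(\varepsilon)\}\,n\sum_l\mathcal A_l\nu_l\sum_kw_{lk}^2$.

Combine the first two bounds by $(y+z)^2\le(1+\varepsilon)y^2+(1+1/\varepsilon)z^2$. By Jensen's inequality and (S.1), the Fisher information of $m_t$ satisfies
$$\mathcal I(t)\le\{1+O(\varepsilon)\}\,n\sum_l\mathcal A_lS(x_l)+O(1)\le\frac{1+O(\varepsilon)}{R_n}+O(1).$$

**Step 4: conclusion.** Let $\varpi(t)=t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
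$$\int\mathbb E_{m_t}(\widehat\Delta-\Delta_t)^2\varpi\,dt\ge\frac{(\int\partial_t\Delta_t\,\varpi\,dt)^2}{\int\mathcal I\varpi\,dt+\pi^2/t_0^2}.$$
The left side is at most the maximal risk over $\mathcal P_n(\eta)$. Since $\varepsilon$ is arbitrary, this proves statement 1 and the lower bound in statement 2. ∎

**The causal model in Remark 1.** Fix $x$, and write $\pi_0=P_0(D=1\mid x)$. Take always-takers, never-takers and a third type, with masses $\pi_0-m/2$, $1-\pi_0-m/2$ and a small $m>0$. Draw each observable potential outcome $Y(j)$ independently from $P_0(\cdot\mid D=j,x)$. With $\xi$ the first stage of $P_{\theta,t}$, treat the third type with probability
$$\tfrac12+m^{-1}\big[\pi_0\{q(Y(1),1)-1\}-(1-\pi_0)\{q(Y(0),0)-1\}-\xi\big].$$
Integration shows that the observed law is $P_{\theta,t}$.

Choose the never-observed potential outcomes so that the conditional effect is $\delta_t(x)$. Let the confounder consist of the type and the potential outcomes. The instrument is then valid. The covariance in the homogeneity assumption equals $\mu^Y(z,x)-\mu^Y(x)-\delta_t(x)\xi$, which is zero.

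## S.3 Proof of the Upper Bound in Theorem 1

It suffices to bound the risk along any sequence $P_n\in\mathcal P_n(\eta_n)$ with $\eta_n\to0$. Fix $\varepsilon$ and take $\kappa_0$ from (F3). Choose the taper so that
$$|Q|^{-1}\int\psi^2bb^\top\succeq(1-\varepsilon/C_\varepsilon)\,\mathrm{Id}.$$

Increasing $L$ as in Section 4.1 enlarges the class. Whenever this is done, $K=O\{(M\log M)^{d+1}\}=o(R_n^{-1})=o(n\rho^2)$. So $\kappa\to0$ both before and after, and $R_n$ changes by a factor $1+o(1)$. We may thus assume $K=o(n)$ and, for $d\ge1$, $M=o(\Lambda)$. For $d=0$, all approximation errors below are zero.

Fix a cell $Q$. Below, $S$ and $e$ denote values at $x_Q$, as do $p$, $\sigma^2$ and $\tau^2$ when they are constant factors. Write $w_k=w(u_k)$, and let $W$ be the operator that multiplies the $k$th coefficient by $w_k$. Then $\|W\|\le Ce$ and $\sum_kw_k^2\le CKe^2\le CnS$.

Let $b^\top\vartheta$ be the Taylor polynomial of $\delta$, with error $O(M^{-s})$ on $Q$. Put $\mathcal E'=Y^\circ-b^\top\vartheta D^\circ$. Equation (5) reads $\widehat A(\widehat\vartheta-\vartheta)=\Psi$, where
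$$\widehat A=\frac{\sum_i\widehat\gamma_ib(X_i)^\top D_i^\circ}{n(n-1)|Q|},\qquad \Psi=\frac{\sum_i\widehat\gamma_i\mathcal E_i'}{n(n-1)|Q|}.$$
All bounds below are uniform over cells.

**Step 1: means and covariances.** Let $\Xi=|Q|^{-1/2}\psi b\,\xi$, a vector of functions with $L^2$ norm $O(\rho)$. Put
$$A_1=\int(W\Xi)\Xi^\top,\qquad A_2=\int(W\Xi)(W\Xi)^\top.$$
Up to functions of $X$ alone, the conditional means of $D^\circ$, $T$ and $\mathcal E'$ given $(V,X)$ are $\xi$, $\{1-c(\delta-\delta_0)\}\xi$ and $(\delta-b^\top\vartheta)\xi$. Functions of $X$ are orthogonal to every $\phi_k$. Hence
$$A:=\mathbb E\widehat A=A_1+o(S),\qquad|\mathbb E\Psi|\le CSM^{-s}.$$

By Assumption 3, the conditional means of $(\mathcal E')^2$, $T^2$ and $\mathcal E'T$ are $\sigma^2+o(1)$, $\tau^2+o(1)$ and $o(1)$. Consider the Hoeffding decomposition of $\Psi$, and measure covariances in units of $\sigma^2/(np|Q|)$.

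- The projection on the unit that carries $\mathcal E'$ has covariance at most $A_2+o(S)$.
- The projection on the other unit has covariance $O(SM^{-2s})$.
- By (F4), the degenerate part has covariance at most $\{\tau^2(np)^{-1}\sum_kw_k^2+o(S)\}\,\mathrm{Id}$.

Therefore
$$\Sigma:=\frac{np|Q|}{\sigma^2}\operatorname{Cov}(\Psi)\preceq A_2+\Big\{\rho^2\kappa(x_Q)\int w^2+o(S)\Big\}\mathrm{Id}.\tag{S.4}$$

**Step 2: the minimax inequality.** Let $z$ be a unit vector. By Assumption 1, $\|z^\top\Xi\|^2\ge(1-\varepsilon/C_\varepsilon)\rho^2$. We claim that $\|\nabla^s(z^\top\Xi)\|\le\{1+o(1)\}L$.

In Leibniz's formula, the term with all derivatives on $\xi$ has norm at most $L$. The other terms occur only for $d\ge1$. They are bounded by $C|Q|^{-1/2}\sum_{m<s}M^{s-m}\|\nabla^m\xi\|$, with norms over $[0,1]\times Q$. Tile this set by cubes of side $1/M$. On each, the interpolation inequality (Adams and Fournier, 2003, Theorem 5.2) gives, for any $\epsilon'>0$,
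$$M^{s-m}\|\nabla^m\xi\|\le\epsilon'\|\nabla^s\xi\|+C_{\epsilon'}M^s\|\xi\|.$$
Since $M^s\rho=o(L)$, the claim follows.

Parseval's identity and (F3) now give
$$z^\top(2A_1-A_2)z\ge a_0\|z^\top\Xi\|^2-a_1\Lambda^{-2s}\|\nabla^s(z^\top\Xi)\|^2\ge\rho^2(a_0-a_1)-\{\varepsilon+o(1)\}S.$$
Together with (S.4) and (F3), this yields, for large $n$,
$$A+A^\top-\Sigma\succeq S'\,\mathrm{Id},\qquad S'=(1-3\varepsilon)S.$$
In particular, $\|A^{-1}\|\le2/S'$.

Let $\bar b=\int_Qbp$ and $y=(A^\top)^{-1}\bar b$. Then
$$y^\top\Sigma y\le2y^\top\bar b-S'|y|^2\le|\bar b|^2/S'.$$
By Bessel's inequality, $|\bar b|\le\{1+o(1)\}p|Q|$. So $\mathcal L_Q=\bar b^\top A^{-1}\Psi$ satisfies
$$\operatorname{Var}\mathcal L_Q\le\{1+o(1)\}\frac{p\sigma^2|Q|}{nS'},\qquad|\mathbb E\mathcal L_Q|\le C|Q|M^{-s}.$$

A unit lies in only one cell. Hence, for $Q\ne Q'$,
$$\mathbb E\mathcal L_Q\mathcal L_{Q'}=\frac{(n-2)(n-3)}{n(n-1)}\,\mathbb E\mathcal L_Q\,\mathbb E\mathcal L_{Q'}.$$
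Since $s\ge d+1$, we have $M^{-2s}=o(R_n)$. Summing over cells gives
$$\mathbb E\Big(\sum_Q\mathcal L_Q\Big)^2\le\frac{1+o(1)}{1-3\varepsilon}R_n.\tag{S.5}$$

**Step 3: the remainder.** Let $\Gamma=(\|\widehat A-A\|+|\Psi|)/S$. We first show that $\mathbb E\Gamma^4\le C(n|Q|S)^{-2}$. The mean of $\Psi$ is already of small enough order.

The summands in the linear Hoeffding terms of $\widehat A$ and $\Psi$ have second moment $O(S/|Q|)$ and squared supremum $O(KS/|Q|)$. As $K=o(n)$, their centred averages have fourth moment $O\{S^2/(n|Q|)^2\}$.

For a symmetric degenerate kernel $G$, the moment inequality of Giné et al. (2000) gives
$$\mathbb E\Big(\sum_{i\ne j}G_{ij}\Big)^4\le C\big[n^4(\mathbb EG^2)^2+n^3\,\mathbb E\{\mathbb E(G_{12}^2\mid\text{unit }1)\}^2+n^2\,\mathbb EG^4\big].$$
Before projection, our kernels are bounded by $C|W_{12}|1_{Q\times Q}$. So the three terms are of order at most $n^4|Q|^2K^2e^4$, $n^3|Q|K^2e^4$ and $n^2|Q|K^3e^4$. The first dominates, because $n|Q|\to\infty$ and $K=o(n)$. Dividing by $(n^2|Q|)^4$ and using $Ke^2\le CnS$ gives the required order.

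When $\Gamma$ is below a small constant, $\widehat A$ is invertible and the truncation is inactive. Then
$$\sup_Q|\widehat\delta-b^\top\vartheta-b^\top A^{-1}\Psi|\le C\Gamma^2.$$
The same bound holds otherwise, because $\widehat\delta$ is bounded. Thus
$$\Big\|\widehat\Delta-\Delta-\sum_Q\mathcal L_Q\Big\|_{L^2}\le C(R_nM^d+M^{-s})=o(R_n^{1/2}).$$
With (S.5), this completes the proof of Theorem 1. ∎

Corollary 1 follows from Theorem 1 and Lemma 1. For its second statement, note that $\Delta$ is bounded, so a uniformly consistent estimator can be truncated to have vanishing risk.

## S.4 Proof of Theorem 2

Let $\upsilon=\operatorname{Var}_0(D)$, so that $\tau^2=(1-r^2)\upsilon$. Put $\tau_\dagger^2=(1+r^2)\upsilon$, and let $R_n^\dagger$ be (4) with $\tau_\dagger^2$ in place of $\tau^2$. We must show that the maximal second moment of $\Psi=\sum_i\gamma_i\mathcal E_i$ is at least $\{1-o(1)\}R_n^\dagger$.

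Construct $\Pi$, $\zeta$ and $H$ as in S.2, with $\tau_\dagger^2$ replacing $\tau^2$ in Step 1. Take expectations under the mixture of the laws $P_{\theta,0}$. Given $\theta$ and $V_i$, define
$$D_i^*=D_i-\mathbb E[D_i\mid V_i],\qquad \upsilon_i=\operatorname{Var}(D_i\mid V_i),$$
$$\sigma_i^2=\operatorname{Var}(\mathcal E_i\mid V_i),\qquad c_i^*=\operatorname{Cov}(\mathcal E_i,D_i\mid V_i).$$
The last three converge uniformly to their values under $P_0$.

The score for $\theta_k$ in the law of the instruments and $(D_j)_{j\ne i}$ is $\sqrt{\alpha_k}\sum_{j\ne i}\phi_k(V_j)D_j^*/\upsilon_j$. The integration by parts that gave (S.3) now gives
$$1-o(1)\le\mathbb E\sum_i\gamma_i\xi_\theta(V_i)=\mathbb E\sum_i\gamma_i\Big\{\zeta(i)+\sum_{j\ne i}H_{ij}\frac{D_j^*}{\upsilon_j}\Big\}.\tag{S.6}$$

Define
$$\mathcal S^\dagger=\sigma^{-2}\sum_i\mathcal E_i\Big\{\zeta(i)+\tau_\dagger^{-2}\sum_{j\ne i}H_{ij}D_j^*\Big\}.$$
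The variance calculation of S.2 and (S.1) give
$$\mathbb E(\mathcal S^\dagger)^2=\frac{1+o(1)}{\sigma^2}\Big(n\,\mathbb E\|\zeta\|^2+\tau_\dagger^2\sum_kw_k^2\Big)\le\frac{1+O(\varepsilon)}{R_n^\dagger}.$$

To compute $\mathbb E[\gamma_i\mathcal E_i\mathcal S^\dagger]$, first integrate over $(Y_i,D_i)$. Then use $\mathbb E[\mathcal E_j\mid D_j,V_j]=c_j^*D_j^*/\upsilon_j$, which holds because $D_j$ is binary. The result is
$$\mathbb E\Psi\mathcal S^\dagger=\mathbb E\sum_i\gamma_i\Big\{\frac{\sigma_i^2}{\sigma^2}\zeta(i)+\sum_{j\ne i}H_{ij}\frac{\sigma_i^2+c_i^*c_j^*/\upsilon_j}{\sigma^2\tau_\dagger^2}D_j^*\Big\}.$$
The two fractions tend uniformly to $1$ and $1/\upsilon$. By the Cauchy–Schwarz inequality and the conditional independence of the $D_j^*$, this expression differs from the right side of (S.6) by $o(1)(\mathbb E\sum_i\gamma_i^2/R_n^\dagger)^{1/2}$.

Conditioning on $\theta$ and on all instruments and treatments gives
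$$\mathbb E\Psi^2\ge\mathbb E\sum_i\gamma_i^2\{\sigma_i^2-(c_i^*)^2/\upsilon_i\}\ge C^{-1}\,\mathbb E\sum_i\gamma_i^2.$$
Hence $1-o(1)\le\{1+O(\varepsilon)\}(\mathbb E\Psi^2/R_n^\dagger)^{1/2}$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## S.5 Proof of Theorem 3

**Step 1: the blocks lose no information.** In stratum $x$, let $f(u)=KN_{xb}/\{np(x)\rho^2k_b\}$ for $j_{b-1}<Ku\le j_b$. Then $I_x=np(x)\rho^2J_{\kappa(x)}(f)$.

Assumptions 1 and 2 give
$$\sum_k(k/K)^{2s}\xi_{xk}^2\le\rho^2\le\sum_k\xi_{xk}^2.$$
Also $K=o(\sqrt n)$, and $j_b\le\{1+o(1)\}k$ for $k$ in block $b$. So $\int f\ge1-o(1)$ and $\int u^{2s}f\le1+o(1)$. By (F2), $I_x\ge\{1-o(1)\}np(x)S(x)$, which proves $\mathcal V_n\le\{1+o(1)\}R_n$.

**Step 2: reduction to one stratum.** Outside an event of probability $O(n^{-10})$, we have $|n_x/n-p(x)|\le n^{-1/3}$ for all $x$. The estimator is bounded, so we may condition on such covariate values. The strata are then independent. Replacing the weights $n_x/n$ by $p(x)$ costs $O(n^{-1/2})=o(\mathcal V_n^{1/2})$ in the unconditional $L^2$ norm.

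Fix a stratum and write $n$ for its size. Let $c$ and $\tau^2$ now be the slope and residual variance in the regression of $D$ on $\mathcal E$ under $P_n$. Put
$$N_b=n\sum_{k\in b}\xi_k^2,\qquad h_b^2=N_b+k_b\tau^2,\qquad a_b=N_b/h_b,\qquad I=|a|^2.$$
Then $I\sim I_x$. By Step 1 and (F1), $B^2=o(I)$, $n\rho^4=O(I)$ and $I\le n$.

It remains to show that $\sqrt I(\widehat\delta-\delta)\to_dN(0,\sigma^2)$ with bounded fourth moments, and that $\widehat I/I\to1$ and $\widehat\sigma^2\to\sigma^2$ in probability. We write $O_*$ and $o_*$ for bounds that hold in every $L^q$, $q<\infty$.

**Step 3: ranks.** Let $v_i=(i-1/2)/n$. The vectors $n^{-1/2}(\phi_k(v_i))_i$, $1\le k<n$, are orthonormal and orthogonal to constants. So $\Pi_b$ is a projection $\bar\Pi_b$ with its diagonal removed, and $(\bar\Pi_b)_{ii}\le2k_b/n$.

Let $\boldsymbol\xi=(\xi(V_{(i)}))_i$ and $\boldsymbol\xi^*=(\sum_{k<n}\xi_k\phi_k(v_i))_i$. Then $|\bar\Pi_b\boldsymbol\xi^*|^2=N_b$.

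By the Dvoretzky–Kiefer–Wolfowitz inequality, $\omega=n^{-1}+\max_i|V_{(i)}-v_i|=O_*(n^{-1/2})$. Since $\int(\xi')^2\le L^2$,
$$\sum_i\{\xi(V_{(i)})-\xi(v_i)\}^2\le\omega\sum_i\int_{|v-v_i|\le\omega}(\xi')^2\le3n\omega^2L^2.$$
Also $\|\sum_{k\ge n}\xi_k\phi_k\|_\infty\le Ln^{-1/2}$. Thus
$$|\boldsymbol\xi-\boldsymbol\xi^*|=O_*(1).\tag{S.7}$$

**Step 4: block statistics.** Given the instruments, the pairs $(\mathcal E_i,D_i^*)$, with $D_i^*=D_i-\mu^D(Z_i)$, are independent, bounded and centred. By Hoeffding's inequality, a linear form in them is $O_*$ of the norm of its coefficients. By the Hanson–Wright inequality and polarization, a bilinear form with a symmetric zero-diagonal matrix is $O_*$ of the Frobenius norm of that matrix.

Because $\bar\Pi_b$ annihilates constants, centring at sample means instead of population means changes each form in $\Pi_b$ by $O_*(k_b/\sqrt n)$.

Let $\mathbf E=\mathbf Y-\delta\mathbf D$, and put
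$$y_b=\frac{\mathbf E^\top\Pi_b\mathbf D}{h_b},\qquad y_b'=\frac{\mathbf E^\top\Pi_b\mathbf E}{h_b},\qquad z_b=\frac{\mathbf D^\top\Pi_b\mathbf D-N_b}{h_b}.$$
By (S.7), $|\Pi_b\boldsymbol\xi|=O_*(h_b)$ and $\boldsymbol\xi^\top\Pi_b\boldsymbol\xi=N_b+O_*(h_b+k_b\rho^2)$. Hence $y_b,y_b'=O_*(1)$ and $z_b=O_*(1+\sqrt{k_b}\rho^2)$, uniformly in $b$.

Let $\Gamma$ be $|y|+|y'|$ plus $\sqrt n$ times the error of the sample covariance matrix of $(Y,D)$. Let $\Gamma'=\Gamma+|z|$. Then $\Gamma=O_*(\sqrt B)$ and $\Gamma'=O_*(\sqrt B+n^{-1/4}\sqrt I)$. It follows that
$$\Gamma'=O_*(I^{1/4}),\qquad\Gamma\Gamma'=o_*(\sqrt I).\tag{S.8}$$

**Step 5: linearization.** Work on the event $\Gamma'\le c_1\sqrt I$, for a small constant $c_1$. By (S.8), its complement has probability $O(I^{-m})$ for every $m$, so it does not affect the moments.

Let $\widehat a_b(t)=h_b\widehat N_b/(\widehat N_b+k_bt)$, and define $a_b(t)$ in the same way with $N_b$. Then $a(\tau^2)=a$. For $t$ in a compact subset of $(0,\infty)$,
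$$|\widehat a(t)-a(t)|\le C|z|,\qquad a_b(t)\asymp a_b,\qquad|a(t)-a|\le C|t-\tau^2|\sqrt I.$$
Consequently,
$$\widetilde\delta-\delta=\frac{\widehat a(1)^\top y}{\widehat a(1)^\top(a+z)}=O(\Gamma/\sqrt I).$$

Let $\widehat c$ be the slope in step 3 of the algorithm, and put $\widehat\alpha=1+\widehat c(\widetilde\delta-\delta)$. Then $\widehat{\mathbf T}=\widehat\alpha\mathbf D-\widehat c\mathbf E$. The quantities $\widehat c$, $\widehat\tau^2$ and $\widehat\sigma^2$ are smooth functions of $\widetilde\delta$ and the sample covariance matrix. So $\widehat\sigma^2$ is consistent, and $\widehat\alpha-1$, $\widehat c-c$ and $\widehat\tau^2-\tau^2$ are all $O(\Gamma/\sqrt I)$.

With $\widehat a=\widehat a(\widehat\tau^2)$, we get $|\widehat a-a|=O(\Gamma')$. Before truncation,
$$\widehat I=\widehat a^\top\{\widehat\alpha(a+z)-\widehat cy\}=I+O(\sqrt I\,\Gamma'),$$
$$\widehat I(\widehat\delta-\delta)=\widehat a^\top(\widehat\alpha y-\widehat cy')=a^\top(y-cy')+O(\Gamma\Gamma').\tag{S.9}$$
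For small $c_1$, we have $\widehat I\ge I/2$ and the truncation is inactive.

**Step 6: the limit law.** Put $w_b=N_b/h_b^2$, $W=\sum_bw_b\Pi_b$, $\ell=\sum_bw_b\bar\Pi_b\boldsymbol\xi^*$ and $T_i^*=D_i^*-c\mathcal E_i$. By (S.7), Step 4 and $\sum_bk_b=O(\sqrt n)$,
$$a^\top(y-cy')=\mathcal U+O_*(1),\qquad \mathcal U=\sum_i\ell_i\mathcal E_i+\sum_{i\ne j}W_{ij}\mathcal E_iT_j^*.$$
By Assumption 3, the conditional covariance matrix of $(\mathcal E_i,T_i^*)$ tends uniformly to $\operatorname{diag}(\sigma^2,\tau^2)$. Also $|\ell|^2=\sum_bw_b^2N_b$ and $\|W\|_F^2=\sum_bw_b^2k_b+O(1)$. So $\mathcal U$ has conditional variance $\{1+o(1)\}\sigma^2I$, and $\mathcal U=O_*(\sqrt I)$.

Let $\iota_i=\ell_i^2+\sum_jW_{ij}^2$. We have $|\ell_i|\le\sqrt2\sum_k|\xi_k|\le L$ and $\|W\|_{\rm op}\le2$. Hence $\max_i\iota_i=O(1)$ and $\sum_i\iota_i=O(I)$.

The statistic $\mathcal U$ is affine in each pair $(\mathcal E_i,T_i^*)$. Its slope is independent of that pair and has third absolute moment $O(\iota_i^{3/2})$. Replace the pairs one at a time by Gaussian pairs with the same covariance. For any test function with a bounded third derivative, this changes its mean at $\mathcal U/\sqrt I$ by
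$$O\Big(I^{-3/2}\sum_i\iota_i^{3/2}\Big)=o(1).$$

In the Gaussian case, diagonalization writes $\mathcal U=\sum_j\{\ell_j'g_j+\lambda_j(g_j^2-1)\}$, with independent standard normal $g_j$ and $\max_j|\lambda_j|=O(1)$. Each cumulant of order at least three is therefore $O(I)$, so $\mathcal U/\sqrt I\to_dN(0,\sigma^2)$.

Together with (S.8) and (S.9), this gives the limits required in Step 2. Summing over the independent strata completes the proof. ∎
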